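\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lsup}{\mathcal{L}^{\mathrm{sup}}}
\newcommand{\Ltail}{\mathcal{L}^{\mathrm{tailor}}}
\newcommand{\Lcont}{\mathcal{L}_{\mathrm{cont}}}

\title{Tilting: proving the meta-tailoring generalization bound\\ with one covariance estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From regularized regression to models that adapt at prediction time, stability explains why training error predicts test error. The main theorem of Alet et al.\ on meta-tailoring is a guarantee of this kind. Its proof follows the classical route through McDiarmid's inequality, and so rests on a martingale or tensorization argument. We show that this layer can be removed. Stability already bounds the generalization gap by a sum of conditionally centered terms, and one covariance estimate under an exponential tilt controls the sum. The resulting proof takes about a page and quotes no concentration inequality beyond Markov's. It also improves the theorem, replacing the factor $2\zeta+c$ by $\sqrt{c(2\zeta+c)}$. We add a short proof of the same paper's expressivity theorem for \textsc{CNGrad}.
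\end{abstract}

\section{Introduction}

A generalization bound is easiest to trust and to reuse when its whole proof can be read at once. Alet et al.~\citep{alet} introduced \emph{meta-tailoring}, in which a model trained on a sample $S$ adapts its parameters to each query $x$ before predicting. Their main theorem (Theorem~1 there) bounds the risk of a stable meta-tailoring algorithm by any mixture of two quantities: an expected contrastive loss, and the training loss plus a deviation term.

The available proof has two costs:
\begin{enumerate}
\item The deviation term comes from the argument of Bousquet and Elisseeff~\citep{be}. Written in full, it proves Hoeffding's lemma, builds a Doob martingale, bounds the ranges of its increments, and conditions on the samples one after another.
\item The contrastive term comes from a chain of estimates in expectation, stated for fixed parameters, although tailored parameters depend on the query.
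\end{enumerate}
Each has a simple remedy:
\begin{enumerate}
\item We keep the $n$ summands that the learning problem supplies. One estimate, of the same size as Hoeffding's lemma, applies to each of them, and the $n$ results are added.
\item We compare the two losses at a single point, which takes one line and allows any dependence of the parameters on the query.
\end{enumerate}

\paragraph{Tilting one sample.}
Let $u_i$ be the loss on the $i$-th training point, and let $\EE_i$ integrate out that point. By stability, $n$ times the generalization gap is at most $\zeta+X$, where $X=\sum_i(\EE_iu_i-u_i)$. Now reweight the law of the $i$-th point by $e^{\lambda X}$. As $\lambda$ grows, the mean of $u_i$ moves at a speed equal to the covariance of $u_i$ and $X$, which is at most a quarter of the product of their ranges. Summing over $i$ bounds the derivative of $\EE e^{\lambda X}$, and the tail bound follows.

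\paragraph{Relation between tilting and the martingale method.}
A Doob martingale serves to write a general function as a sum of conditionally centered terms. Here such a sum is already present. Its terms have range $c$, the bound on the loss, while the martingale increments are only known to have range $2\zeta+c$. Skipping the martingale therefore improves the bound as well as shortening the proof.

\paragraph{Contributions.}
This note provides:
\begin{enumerate}
\item A self-contained proof of the main theorem of~\citep{alet}, with a smaller deviation term (Sec.~\ref{sec:theory}).
\item A short proof of the other substantial result of~\citep{alet}, on the expressivity of affine parameters (Sec.~\ref{sec:cngrad}).
\end{enumerate}

\section{Related work}

The simplest earlier proof of the deviation bound that we know is that of Bousquet and Elisseeff~\citep{be}, based on McDiarmid's inequality~\citep{mcdiarmid}; it is the one used in~\citep{alet}. We keep its two elementary observations, the replace-one comparison and the sensitivity count. Conditionally centered summands appear in later work on stability, notably~\citep{bkz}. The comparison between contrastive and supervised losses, through Jensen's inequality and a correction for label collisions, goes back to Arora et al.~\citep{arora}. Our version of it condenses the calculation in~\citep{alet}.

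The closest technique is Chatterjee's form of Stein's method~\citep{chatterjee}, from which we take the idea of bounding the derivative of the moment generating function one coordinate at a time. Applied directly to our $X$, his Theorem~1.5 gives half the exponent of Lemma~\ref{lem:tilt}, which does not recover the target theorem when $\zeta<c/2$. We obtain the full exponent by replacing his exchangeable pair with a covariance under a tilted law. The variance version of this step is the textbook proof of Hoeffding's lemma~\citep{blm}. Maurer~\citep{maurer} combines that version with subadditivity of entropy to prove McDiarmid's inequality. In contrast, we pass from one coordinate to $n$ by linearity of expectation.

The order of our improved deviation term is due to Feldman and Vondr\'ak~\citep{fv18}. For $c=1$ they bound the gap by $8\sqrt{(2\zeta+1)\ln(8/\delta)/n}$, using many independent datasets and the exponential mechanism, which is also a form of tilting. They report in~\citep{fv19} other derivations of this rate, including one by Weinberger and Rakhlin through the moment generating function; we know that work only from their description. Longer arguments give better rates for large $\zeta$~\citep{fv19,bkz}, and the optimal order was determined in 2026~\citep{nn1,dewasurendra,nn2}. Those rates hold up to universal constants, whereas the theorem considered here has Hoeffding's sharp constant at $\zeta=0$.

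Finally, proving that a feature matrix generically has full rank by exhibiting one nonzero value of an analytic determinant is the strategy of Nguyen and Hein~\citep{nh} and of~\citep{alet}. Holzm\"uller~\citep{holz} gives more general rank results. Sec.~\ref{sec:cngrad} follows this strategy, and only shortens the construction of the nonzero value by means of a standard linear independence argument.

\section{Generalization guarantees for meta-tailoring}\label{sec:theory}

Let $S=(z_1,\dots,z_n)$ consist of i.i.d.\ examples $z_i=(x_i,y_i)$, and let $z=(x,y)$ have the same law. Write $\theta_{x,S}$ for the parameters obtained by training on $S$ and tailoring to $x$, and set
\[
L(S,z)=\Lsup(f_{\theta_{x,S}}(x),y),\qquad
R(S)=\EE_z L(S,z),\qquad
\widehat R(S)=\frac1n\sum_{i=1}^nL(S,z_i).
\]
All functions are assumed measurable, and $\Lsup$ takes values in $[0,c]$ with $c>0$. Nonnegativity is implicit in~\citep{alet}, whose proof bounds the difference of two losses by $c$. We treat the contrastive loss first and general tailoring losses afterwards. All proofs are in App.~\ref{app:proofs}.

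\subsection{The bound for a contrastive tailoring loss}

We use the binary classification setting and the contrastive loss $\Lcont$ of~\citep{alet}, recalled in App.~\ref{app:loss}.

\begin{definition}
The algorithm is \emph{uniformly $\zeta$-stable} if $|L(S,z)-L(S',z)|\le\zeta/n$ for every $z$ and all datasets $S,S'$ that differ in one example.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose the algorithm is uniformly $\zeta$-stable, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, simultaneously for all $\kappa\in[0,1]$,
\[
R(S)\le\kappa\,\EE_x[\Lcont(x,\theta_{x,S})]+(1-\kappa)\mathcal J^*,
\qquad
\mathcal J^*=\widehat R(S)+\frac\zeta n+\sqrt{\frac{c(2\zeta+c)\ln(1/\delta)}{2n}}.
\]
\end{theorem}

Theorem~1 of~\citep{alet} is the same statement with $\mathcal J^*$ replaced by
\[
\mathcal J=\widehat R(S)+\frac\zeta n+(2\zeta+c)\sqrt{\frac{\ln(1/\delta)}{2n}}.
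\]
Since $c\le2\zeta+c$, we have $\mathcal J^*\le\mathcal J$, so their theorem follows in full. The inequality is strict whenever $\zeta>0$. For fixed $c$ and $\delta$, our deviation term tends to zero as soon as $\zeta=o(n)$, while theirs needs $\zeta=o(\sqrt n)$.

\subsection{The bound for general tailoring losses}

The proof that $R(S)\le\mathcal J^*$ uses only stability and the range of the loss. The extension in Remark~1 of~\citep{alet} therefore carries over as well.

\begin{remark}
Take any supervised loss with values in $[0,c]$, any tailoring loss $\Ltail$, and any function $\varphi$ with $R(S)\le\EE_x[\varphi(\Ltail(x,\theta_{x,S}))]$ for all $S$. Then Theorem~\ref{thm:main} holds with $\varphi\circ\Ltail$ in place of $\Lcont$.
\end{remark}

\section{\textsc{CNGrad}: affine parameters suffice for the inner loss}\label{sec:cngrad}

The algorithm \textsc{CNGrad} of~\citep{alet} tailors only elementwise scales $\gamma$ and shifts $\beta$. Consider the fully connected network with $H\ge1$ hidden layers and scalar output
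\[
h^{(l)}=\gamma^{(l)}\odot\sigma(W^{(l)}h^{(l-1)}+b^{(l)})+\beta^{(l)},\qquad
f_\theta=W^{(H+1)}h^{(H)}+b^{(H+1)},
\]
where $h^{(0)}$ is the input. Write $\theta=(w,\gamma,\beta)$, where $w\in\RR^d$ collects the weights and biases. Given augmentations $p_i=g^{(i)}(x)$ for $1\le i\le N$, let $\Ltail(x,\theta)=\sum_{i=1}^N\ell_{\mathrm{tailor}}(f_\theta(p_i),x)$, with $\ell_{\mathrm{tailor}}$ arbitrary.

\begin{theorem}\label{thm:expr}
Let $\sigma$ be real analytic, increasing and nonconstant, with a finite limit at $-\infty$. Suppose each hidden layer has at least $N$ neurons, and fix $x$ such that $p_1,\dots,p_N$ are distinct. Then, for Lebesgue-almost every $\bar w$,
\[
\inf_{\gamma,\beta}\Ltail(x,\bar w,\gamma,\beta)=\inf_{w,\gamma,\beta}\Ltail(x,w,\gamma,\beta).
\]
\end{theorem}

This contains Theorem~2 of~\citep{alet}, whose hypothesis $\|p_i\|^2>p_i^\top p_j$ for $i\ne j$ forces the points to be distinct. As in that theorem, the exceptional set may depend on $x$. For each such $x$, a nondegenerate Gaussian perturbation of any weight vector avoids it almost surely.

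\section{Discussion}

\subsection{Limitations}

For a reader who takes McDiarmid's inequality as given, the classical argument is also short. Our simplification concerns the complete proof: the martingale stage disappears, and no other step grows to compensate. We do not claim the order of $\mathcal J^*-\widehat R(S)$ as new, and for large $\zeta$ it is weaker than the optimal order in~\citep{nn1,nn2}. Theorem~\ref{thm:expr} concerns infima, and does not say that gradient descent approaches them.

\subsection{Conclusion}

The meta-tailoring bound follows from a pointwise use of Jensen's inequality, a pointwise use of stability, and one covariance estimate. Working with the training losses themselves, in place of martingale increments, gives both a shorter proof and a smaller bound.

\begin{thebibliography}{99}\small

\bibitem{alet} F.~Alet, M.~Bauza, K.~Kawaguchi, N.~G.~Kuru, T.~Lozano-P\'erez, and L.~P.~Kaelbling. Tailoring: encoding inductive biases by optimizing unsupervised objectives at prediction time. arXiv:2009.10623, 2020.

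\bibitem{arora} S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}, 2019.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem{bkz} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138, 2007. arXiv:math/0604352.

\bibitem{dewasurendra} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

\bibitem{fv18} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. In \emph{NeurIPS}, 2018.

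\bibitem{fv19} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem{holz} D.~Holzm\"uller. On the universality of the double descent peak in ridgeless regression. arXiv:2010.01851, 2020.

\bibitem{maurer} A.~Maurer. Thermodynamics and concentration. arXiv:1205.1595, 2012.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{mityagin} B.~Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

\bibitem{nh} Q.~Nguyen and M.~Hein. The loss surface of deep and wide neural networks. In \emph{ICML}, 2017.

\bibitem{nn1} T.~Nguyen-Cung and B.~T.~Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{nn2} T.~Nguyen-Cung and B.~T.~Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

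\end{thebibliography}

\appendix

\section{The contrastive loss and its ingredients}\label{app:loss}

The following is the definition in App.~B of~\citep{alet}, in shorter notation. Labels lie in $\{1,2\}$, and
\[
\Lsup(f_\theta(x),y)=\ell\bigl(f_\theta(x)_y-f_\theta(x)_{\neg y}\bigr),
\]
where $\neg y$ is the other label and $\ell$ is convex with $\ell(0)=1$. Each query $x$ comes with a law for a positive example $x^+$ and a law for a negative example $(x^-,y^-)$. In this section $x$ is fixed and $\EE$ refers to these laws. The collision probability $\rho_y=\PP(y^-=y)$ satisfies $\underline\rho(x)\le\rho_y\le\bar\rho(x)<1$.

Let $h_\theta$ be the output of the last hidden layer, including the constant neuron if there is one, and put $T=h_\theta(x)^\top(h_\theta(x^+)-h_\theta(x^-))$. The two preliminary losses of~\citep{alet} are
\[
A=\EE\,\ell(T),\qquad
B=\max_{y'}\EE\,\ell\bigl(f_\theta(x)_{y'}-f_\theta(x)_{y^-}\bigr)-\ell(\EE T),
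\]
and the contrastive loss is
\[
\Lcont(x,\theta)=\frac{A+B-\underline\rho(x)}{1-\bar\rho(x)}.
\]

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

For a function $u$ of $S$, let $\EE_iu$ be its integral over $z_i$ with the other examples held fixed. The next lemma contains all the probability we need.

\begin{lemma}\label{lem:tilt}
Let $u_1,\dots,u_n$ be functions of $S$ with values in $[0,c]$. Suppose that $X=\sum_i(\EE_iu_i-u_i)$ changes by at most $b>0$ when one example is replaced. Then $\PP(X>t)\le\exp(-2t^2/(nbc))$ for all $t>0$.
\end{lemma}

\begin{proof}
All variables are bounded, so we may differentiate under expectations. Fix $i$ and every example except $z_i$, and consider the tilted law of $z_i$ given by $\langle\phi\rangle_\lambda=\EE_i[\phi e^{\lambda X}]/\EE_i[e^{\lambda X}]$. As functions of $z_i$, the variables $u_i$ and $X$ lie in intervals of lengths $c$ and $b$. Under any law, their standard deviations are thus at most $c/2$ and $b/2$. By Cauchy--Schwarz,
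\[
\frac{d}{d\lambda}\langle u_i\rangle_\lambda
=\langle u_iX\rangle_\lambda-\langle u_i\rangle_\lambda\langle X\rangle_\lambda\ge-\frac{bc}4 .
\]
Since $\langle u_i\rangle_0=\EE_iu_i$, we get $\EE_iu_i-\langle u_i\rangle_\lambda\le\lambda bc/4$ for $\lambda\ge0$, that is,
\[
\EE_i\bigl[(\EE_iu_i-u_i)e^{\lambda X}\bigr]\le\frac{\lambda bc}4\,\EE_i\bigl[e^{\lambda X}\bigr].
\]
Average over the other examples and sum over $i$. For $M(\lambda)=\EE e^{\lambda X}$, this gives
\[
M'(\lambda)=\EE\bigl[Xe^{\lambda X}\bigr]\le\frac{\lambda nbc}4M(\lambda).
\]
As $M(0)=1$, it follows that $M(\lambda)\le e^{\lambda^2nbc/8}$. Markov's inequality $\PP(X>t)\le e^{-\lambda t}M(\lambda)$ with $\lambda=4t/(nbc)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $R(S)$ by each of the two terms in the mixture.

\emph{The contrastive term.} Fix any $x,y,\theta$. By Jensen's inequality $A\ge\ell(\EE T)$. Taking $y'=y$ in $B$, and splitting on whether $y^-=y$, gives
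\[
A+B\ge\rho_y+(1-\rho_y)\Lsup(f_\theta(x),y)\ge\underline\rho(x)+(1-\bar\rho(x))\Lsup(f_\theta(x),y).
\]
Thus $\Lsup(f_\theta(x),y)\le\Lcont(x,\theta)$. Setting $\theta=\theta_{x,S}$ and integrating, we obtain for every $S$
\begin{equation}\label{eq:cont}
R(S)\le\EE_x[\Lcont(x,\theta_{x,S})].
\end{equation}

\emph{The stability term.} Let $u_i(S)=L(S,z_i)$ and $X=\sum_i(\EE_iu_i-u_i)$. Write $S^{i\leftarrow z}$ for $S$ with $z_i$ replaced by $z$. Stability gives $R(S)\le\EE_zL(S^{i\leftarrow z},z)+\zeta/n=\EE_iu_i+\zeta/n$. Averaging over $i$,
\[
R(S)-\widehat R(S)\le\frac{\zeta+X}n .
\]
Replacing $z_j$ leaves $\EE_ju_j$ unchanged and moves $u_j$ by at most $c$. For $i\ne j$, it moves each of $u_i$ and $\EE_iu_i$ by at most $\zeta/n$. So Lemma~\ref{lem:tilt} applies with $b=2\zeta+c$. Taking $t=\sqrt{nbc\ln(1/\delta)/2}$, we find that with probability at least $1-\delta$,
\begin{equation}\label{eq:stab}
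R(S)\le\widehat R(S)+\frac{\zeta+t}n=\mathcal J^*.
\end{equation}
On this event, which does not depend on $\kappa$, add $\kappa$ times \eqref{eq:cont} to $1-\kappa$ times \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expr}}

We use one outside fact: a real analytic function on $\RR^d$ is either identically zero or nonzero almost everywhere~\citep{mityagin}.

\begin{proof}[Proof of Theorem~\ref{thm:expr}]
Set all shifts to $0$ and all scales below layer $H$ to $1$. In layer $H$, leave the first $N$ scales free and set the others to $0$. The output vector $(f_\theta(p_i))_{i\le N}$ is then an affine function of the free scales, whose $N\times N$ matrix $M_w$ is analytic in $w$. If $\det M_w\ne0$, every output vector is attained. The two infima then agree, because the loss depends on $\theta$ only through this vector. It therefore suffices to find one $w$ with $\det M_w\ne0$.

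Take all output weights equal to $1$. In layers $2,\dots,H$, let each neuron $k\le N$ read only neuron $k$ of the previous layer, with weight $1$ and bias $0$. Then
\[
(M_w)_{ik}=\Phi(a_k^\top p_i+\tau_k),\qquad \Phi=\sigma\circ\dots\circ\sigma\quad(H\text{ times}),
\]
where $(a_k,\tau_k)$ are the parameters of the $k$-th neuron of the first layer. These can be chosen separately for each column. So it is enough that the vectors $(\Phi(a^\top p_i+\tau))_{i\le N}$ span $\RR^N$ as $(a,\tau)$ varies.

Being analytic, increasing and nonconstant, $\sigma$ is strictly increasing. Hence so is $\Phi$, and it has a finite limit $\Phi_-<\Phi(0)$ at $-\infty$. Suppose some $\alpha\ne0$ is orthogonal to all the vectors above. Taking $a=0$ and $\Phi(\tau)\ne0$ shows that $\sum_i\alpha_i=0$, so
\[
\sum_i\alpha_i\bigl(\Phi(a^\top p_i+\tau)-\Phi_-\bigr)=0\qquad\text{for all }(a,\tau).
\]
Among the indices with $\alpha_k\ne0$, choose one maximizing $\|p_k\|$. For every other index $i$ with $\alpha_i\ne0$, distinctness gives $2p_k^\top p_i<\|p_k\|^2+\|p_i\|^2\le2\|p_k\|^2$. Put $a=sp_k$ and $\tau=-s\|p_k\|^2$, and let $s\to\infty$. Every term except the $k$-th tends to zero, leaving $\alpha_k(\Phi(0)-\Phi_-)=0$, a contradiction.
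\end{proof}

\end{document}
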